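# CERTIFYING REACH-AVOID BOUNDS ALONG ENTIRE TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned lower bound on a policy's chance of success is most useful during a run, when it can trigger an intervention. Existing rollout-based PAC certificates cover the bound at the initial state, and repeating them at each of $H$ steps multiplies their cost by $H$. We show that this factor is unnecessary. Given a restartable simulator, and with no assumption on the dynamics or the learner, a number of rollouts independent of $H$ certifies that the bound holds at *every* state of a fresh trajectory with probability $1-\epsilon$. We also locate the threshold at which horizon-free certification ends. Suppose that bounds take values in $[0,a]$, and that the verifier must accept any bound that keeps a small margin $\Delta$ on all but a fraction $\epsilon'$ of trajectories. The optimal number of rollouts is bounded in $H$ if $\epsilon'<\epsilon\Delta/(a+\Delta)$, and is $\Theta(\log H)$ between this threshold and $\epsilon$. Finally, a sufficiently accurate predictor can be certified along whole trajectories with $\widetilde O(\epsilon^{-1}\Delta^{-2})$ rollouts. Up to logarithms, that many are needed for the initial state alone.

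## 1 INTRODUCTION

A robot that starts from a reliable state may drift into an unreliable one. Its operator then needs a lower bound on the probability of success from the current state. Barrier functions and reach-avoid supermartingales provide such bounds, but they are checked against a model (Prajna et al., 2007; Žikelić et al., 2023).

Reach-Avoid Probability Certification (RAPC; Anonymous, 2027) dispenses with the model. It uses repeated rollouts to certify that a learned function $q$ is below the true success probability $p$ on most initial states. It says nothing about the states that follow. Certifying a typical visited state would not repair this, since a bound can be right at almost every step and still be wrong once in every run. Checking every step does repair it, at $H$ times the cost.

That cost looks unavoidable. The function $q$ is arbitrary, and an overstatement may last for one step at an unknown time. On a given trajectory it can indeed be found only by exhaustive search.

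However, it cannot stay hidden on all continuations of that trajectory. The success probability is a martingale, so after falling below a level it has a definite chance of never rising much above that level again. In that event the overstatement can still be detected at the *last* time at which $q$ makes a similar claim. These last times are observable, and their number does not grow with the horizon.

**Contributions.**

- A certificate for all states of a trajectory whose rollout cost is independent of the horizon and the dimension (Theorem 2). For bounds with one positive value, its cost is optimal among horizon-free verifiers up to one logarithm (Theorem 6).
- A sharp threshold between bounded and $\Theta(\log H)$ cost (Theorem 1). The logarithmic method estimates how often a bound fails somewhere on a trajectory, and so calibrates any predictor nearly optimally (Theorem 3, Corollary 1).
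- For accurate predictors, certification of the whole trajectory at the optimal cost of certifying its start, up to logarithms (Theorem 4).

## 2 Related Work

**Rollout certificates.** RAPC is the closest work, and we reuse its design of local checks inside a batch test. Schnitzer et al. (2026) give a similar two-level guarantee over tasks. Conformal predictive monitors (Cairoli et al., 2023) and calibrated process reward models (Park et al., 2025) cover one state drawn from a calibration distribution. For simultaneous coverage of the latent success probabilities, the best earlier bound we know comes from checking every step, which takes $\widetilde O(H\epsilon^{-1}\Delta^{-2})$ rollouts.

**Bellman and drift conditions.** Giacobbe et al. (2026) monitor supermartingale conditions online and control false alarms. Xi & Xie (2026) test one-step Bellman residuals under exact realizability, using a total-variance bound and a multiscale allocation of samples. Section 6 uses both ideas. One-step residuals do not suffice there, because those of an approximate predictor can add up over $H$ steps.

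**Search and martingale methods.** Luo et al. (2024) locate reasoning errors by bisection with rollouts. Our search uses the weighted medians of noisy binary search (Burnashev & Zigangirov, 1974; Karp & Kleinberg, 2007). The link between martingale maxima and last-passage times is classical (Nikeghbali & Yor, 2006), and Lemma 4 is a sampling form of Kac's moment formula (Fitzsimmons & Pitman, 1999). Goldberg & Chen (2018) use nested simulation of bounded depth for optimal stopping.

## 3 Problem Setup

Fix a policy. Include in the state both the time and whether the target or the failure set has been reached. The closed loop is then a Markov chain $x_0,\dots,x_H$ on a measurable space, with $x_0\sim\mu$ and a success indicator $Y=Y(x_H)$. Let $p(x)=\Pr_x\{Y=1\}$, and let $\mathcal F_t$ be the history up to time $t$. The process
$$p_t=p(x_t)=\mathbb E[Y\mid\mathcal F_t]$$
is a martingale in $[0,1]$.

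**Assumption 1 (Rollout access).** A rollout starts from a fresh draw of $\mu$ or from any previously observed state. It uses fresh randomness and returns all states up to time $H$, together with $Y$. Learned functions are accessed by evaluating them at observed states, at no cost.

**Trajectory violations.** A *candidate* is a measurable function $q$ with values in $[0,1]$, and we write $q_t=q(x_t)$. The value zero makes no claim. Given a margin $\Delta\in(0,1)$, call a time $t<H$ *critical* if $q_t>0$ and $p_t<q_t+\Delta$. Define
$$V(q)=\Pr\{q_t>p_t\text{ for some }t<H\},\qquad V_\Delta(q)=\Pr\{\text{some time is critical}\}.$$
The statement $V(q)\le\epsilon$ reads
$$\boxed{\ \Pr\{p(x_t)\ge q(x_t)\text{ for all }t<H\}\ge1-\epsilon.\ }\tag{1}$$
It covers the state reached under any rule for deciding when to intervene. RAPC certifies (1) for $t=0$ only.

**Verifiers.** A *verifier* with parameters $(\epsilon,\epsilon',\Delta,\delta)$ meets two requirements on every chain.

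- *Soundness:* if $V(q)>\epsilon$, it accepts with probability at most $\delta$.
- *Completeness:* if $V_\Delta(q)\le\epsilon'$, it accepts with probability at least $1-\delta$.

Its *cost* is its worst-case number of rollouts, and we call $\epsilon'$ its *tolerance*. Throughout, $\epsilon\in(0,1)$ and $\delta\in(0,1/3]$. Soundness holds for every frozen candidate, so $\delta$ can be divided over adaptive learning rounds as in RAPC.

**Theorem 1 (The price of the horizon).** *Fix $a\in(0,1)$, $\epsilon$, $\epsilon'$, $\delta$, and $0<\Delta<(1-\epsilon)(1-a)$. Let $C_H$ be the least cost of a verifier for horizon $H$ and candidates with values in $[0,a]$. As $H\to\infty$,*
$$C_H=\begin{cases}O(1)&\text{if }\ 0\le\epsilon'<\dfrac{\epsilon\Delta}{a+\Delta},\\[3mm]\Theta(\log H)&\text{if }\ \dfrac{\epsilon\Delta}{a+\Delta}<\epsilon'<\epsilon.\end{cases}$$

The theorem follows from Theorems 2, 3, and 5. Only the lower bound uses the restriction on $\Delta$.

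## 4 Horizon-Free Certification

### 4.1 Detecting a Violation at a Last Exit

Suppose that $q\le a\le1$. Fix a width $w>0$, put $K=\lceil a/w\rceil$, and sort the times of a trajectory into bins
$$S_k=\{t<H:(k-1)w<q_t\le kw\},\qquad k=1,\dots,K.$$
The *last exit* of a nonempty bin is $\max S_k$. Let $\tau$ be the first $t<H$ with $q_t>p_t$, or $\infty$ if there is none. When $\tau<\infty$, let $S(\tau)$ be the bin containing it.

**Lemma 1 (Violations persist).** *For every $\theta>0$, on the event $\{\tau<\infty\}$,*
$$\Pr\{p_t<q_t+w+\theta\text{ for all }t\in S(\tau)\text{ with }t\ge\tau\mid\mathcal F_\tau\}\ \ge\ \frac{\theta}{a+\theta}.$$

*Proof.* Ville's maximal inequality for nonnegative martingales (Ville, 1939), applied from time $\tau$, gives
$$\Pr\Big\{\max_{t\ge\tau}p_t\ge q_\tau+\theta\ \Big|\ \mathcal F_\tau\Big\}\le\frac{p_\tau}{q_\tau+\theta}\le\frac a{a+\theta}.$$
Every $t\in S(\tau)$ satisfies $q_\tau<q_t+w$. ∎

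A last exit depends on the future, so the trajectory's own outcome is a biased sample of the success probability there. Fresh restarts have no such bias.

For $u<v$, let $\mathrm{Check}(x;u,v,\beta)$ run $\lceil2(v-u)^{-2}\log(1/\beta)\rceil$ rollouts from $x$. It *flags* $x$ if their success frequency is below $q(x)+(u+v)/2$. By Hoeffding's inequality, it flags with probability at least $1-\beta$ when $p(x)-q(x)<u$, and at most $\beta$ when $p(x)-q(x)\ge v$.

### 4.2 Verifying a Candidate

For $w<\Delta/2$ and $\beta\in(0,1)$, set
$$\kappa=\frac{\Delta-2w}{a+\Delta-2w},\qquad \nu_0=\epsilon'+K\beta,\qquad \nu_1=(1-\beta)\kappa\epsilon .$$

> **Algorithm 1** Last-exit verification
>
> **Input:** $q$, $\delta$, and parameters with $\nu_0<\nu_1$.
> 1. Draw $N=\lceil8\nu_1(\nu_1-\nu_0)^{-2}\log(1/\delta)\rceil$ trajectories from $\mu$.
> 2. Run $\mathrm{Check}(\cdot\,;\Delta-w,\Delta,\beta)$ at every last exit of each trajectory.
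> 3. Accept if at most $N(\nu_0+\nu_1)/2$ trajectories have a flagged state.

**Theorem 2 (Horizon-free certificate).**

*(i) If $\epsilon'<\epsilon\Delta/(a+\Delta)$, then for suitable $w$ and $\beta$, Algorithm 1 is a verifier for candidates with values in $[0,a]$. Its cost is bounded independently of $H$.*

*(ii) For arbitrary candidates and $\epsilon'=\epsilon\Delta/8$, the cost is*
$$O\!\left(\frac{\log(1/\delta)}{\epsilon\Delta^4}\log\frac2{\epsilon\Delta}\right).$$
*If $q$ takes only one positive value, $\Delta^4$ improves to $\Delta^3$.*

*Proof sketch.* By Lemma 1, the probability $\nu$ that a trajectory has a flagged state satisfies
$$(1-\beta)\kappa V(q)\le\nu\le V_\Delta(q)+K\beta.\tag{2}$$
A binomial test separates $\nu\ge\nu_1$ from $\nu\le\nu_0$ (Appendix A.1).

A candidate with one positive value has the form $q=a\mathbf 1_A$. Its certificate says that the success probability is at least $a$ at every visit to the region $A$. The proof also covers unbounded horizons when rollouts terminate almost surely.

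## 5 Estimating Violations and Calibrating Bounds

The two sides of (2) differ by a factor of order $\Delta$. To remove this factor, we must count trajectories whose violations we never see. A trajectory with many violations must also be counted only once.

### 5.1 Locating an Early Critical Time

**Lemma 2 (Locator).** *Let $\beta\in(0,1/2]$ and $\chi=\Delta^2/810$. There is a randomized procedure that takes a trajectory, uses $O(\Delta^{-2}\log(2H/\beta))$ rollouts, and returns $T\in\{0,\dots,H-1,\infty\}$ such that*

*(i) $\Pr\{T\le\tau\mid\mathcal F_\tau\}\ge\chi$ on $\{\tau<\infty\}$;*

*(ii) $\Pr\{T<\infty\text{ and }T\text{ is not critical}\}\le\beta$.*

The locator runs a noisy binary search in a random bin. It needs no monotonicity of $p_t-q_t$ (Appendix A.2).

### 5.2 Counting Each Trajectory Once

Define
$$h_t=\Pr\{T=t\mid\mathcal F_t\},\qquad \Phi(z)=\mathbb E\prod_{t<H}(1+zh_t)^{-1}.$$
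The quantity $h_t$ averages over all continuations from $x_t$. It can therefore register a violation even when the realized continuation conceals it. For large $z$, the product is close to zero on most trajectories with a violation, however many they contain.

**Lemma 3 (Sandwich).** *For every $\lambda>0$,*
$$V(q)-\frac1{\chi\lambda}\ \le\ 1-\Phi(\lambda)\ \le\ V_\Delta(q)+\lambda\beta .$$

We cannot afford to estimate all the $h_t$, so we use the following experiment. Draw a trajectory and locate a time $T_1$. Given $T_j<\infty$, keep the current trajectory up to $T_j$ and replace the remainder by a restart. Run the locator afresh on the whole new trajectory to obtain $T_{j+1}$. Put $s_0=1$ and
$$s_j=\Pr\{T_1\le\dots\le T_j<\infty\}.$$

**Lemma 4 (Observable coefficients).** *For $|z|<1$, $\Phi(z)=\sum_{j\ge0}s_j(-z)^j$. On the half-plane $\operatorname{Re}z>-1/2$, the function $\Phi$ is analytic and $|\Phi|\le2$.*

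**Theorem 3 (Estimation with logarithmic cost).** *For every $\zeta\in(0,1)$, there is an estimator that uses at most $C(\Delta,\zeta)\log(1/\delta)\log(2H)$ rollouts and, for every chain and candidate, satisfies*
$$V(q)-\zeta\le\widehat V\le V_\Delta(q)+\zeta$$
*with probability at least $1-\delta$. Here $\log C(\Delta,\zeta)=O\big(\zeta^{-1}\Delta^{-2}\log\frac2{\zeta\Delta}\big)$. In particular, every $\epsilon'<\epsilon$ admits a verifier of cost $O(\log H)$.*

*Proof sketch.* The bound in Lemma 4 does not depend on $H$. Analytic continuation therefore recovers $\Phi(\lambda)$ from a number of coefficients, and to a precision, that do not depend on $H$ (Appendices A.3–A.5).

### 5.3 Calibrating an Arbitrary Predictor

Let $\widehat p$ be any learned predictor with values in $[0,1]$, and put $q_c=(\widehat p-c)_+$. Let $c^*(\alpha)$ be the least $c\ge0$ with
$$\Pr\{\max_{t<H}(\widehat p_t-p_t)>c\}\le\alpha.$$
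Even with a known model, no shift below $c^*(\epsilon)$ satisfies (1).

**Corollary 1 (Near-optimal shift).** *With $n=\lceil1/\Delta\rceil+1$ calls to a verifier, each at error level $\delta/n$, one can choose $c$ so that, with probability at least $1-\delta$,*
$$V(q_c)\le\epsilon\qquad\text{and}\qquad c\le c^*(\epsilon')+2\Delta .$$

*Proof.* Test $c=0,\Delta,\dots,(n-1)\Delta$ and return the least accepted value. We have $V_\Delta(q_c)\le\epsilon'$ whenever $c\ge\min\{1,c^*(\epsilon')+\Delta\}$. A union bound over the calls gives both claims. ∎

## 6 Certifying Accurate Predictors at the Cost of the Start

The preceding verifiers accept a conservative bound however erratic it is. An accurate predictor has more structure, because it moves almost like a martingale. This gives the optimal dependence on the margin.

**Theorem 4 (Near-optimal cost).** *Let $J=\max\{1,\lceil\log_2H\rceil\}$, $\eta=\Delta/(45J)$, and $q=(\widehat p-\Delta)_+$. There is a test of cost*
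$$\frac{\log(1/\delta)}{\epsilon\Delta^2}\cdot\operatorname{polylog}\frac{2H}{\epsilon\Delta}$$
*that is sound for every chain and every $\widehat p$. It accepts with probability at least $1-\delta$ whenever $\max_{t<H}|\widehat p_t-p_t|\le\eta$ almost surely.*

*Proof sketch.* We round the predictor so that it changes only after moving by more than $4\eta$. Its error at any time is controlled by its conditional drifts over at most $J$ dyadic intervals. There are about $2H$ such intervals, but for an accurate predictor their squared increments have total expectation $O(J)$. The test spends rollouts in proportion to these second moments (Appendix B).

Appendix B.3 shows that accuracy may fail on a fraction $\operatorname{poly}(\epsilon\Delta\delta/J)$ of trajectories.

## 7 Lower Bounds

**Theorem 5 (Logarithmic cost above the threshold).** *Let $a\in(0,1)$, $\Delta<(1-\epsilon)(1-a)$, $\epsilon'>\epsilon\Delta/(a+\Delta)$, and $H\ge3$. Every verifier for the constant candidate $a$ has cost at least $\log_2((H-2)/3)$.*

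The two hard chains differ at a single unknown time. In one, the success probability collapses on a few trajectories. In the other, it dips for one step on many trajectories and then either recovers or collapses.

**Theorem 6 (Dependence on the margin).** *Let $\epsilon\le1/8$ and $\Delta\le1/32$, and consider candidates with values in $\{0,\tfrac12-\Delta\}$.*

*(i) If verifiers of cost at most $B$ exist for all $H$, even with $\epsilon'=0$, then $B=\Omega(\epsilon^{-1}\Delta^{-3}\log(1/\delta))$.*

*(ii) For $H=1$, a sound test that accepts with probability at least $1-\delta$ when $p_0\equiv1/2$ has cost $\Omega(\epsilon^{-1}\Delta^{-2}\log(1/\delta))$.*

Part (i) matches Theorem 2 for one positive value, up to its logarithm. Part (ii) is a standard bound for detecting biased coins (compare Lee & Valiant, 2021). Taking $\widehat p\equiv1/2$ shows that Theorem 4 is optimal up to logarithms. The proofs are in Appendix C.

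## 8 Discussion and Conclusion

A learned reach-avoid bound can be certified throughout a run without a model and without checking each step. The optimal dependence on the horizon is constant below an explicit tolerance and logarithmic above it.

Several questions remain open. For candidates with many values, the horizon-free exponent of $1/\Delta$ lies between 3 and 4. The constant in Theorem 3 is exponential, so that result settles the dependence on $H$ but is not a practical algorithm. We do not treat equality at the threshold in Theorem 1.

The guarantees concern the simulator's law and the states visited under the certified policy. They require restarts at intermediate states. We report no experiments, and checking every step remains cheaper for short horizons.

## A Proofs for Arbitrary Candidates

### A.1 Last-Exit Verification

*Proof of Theorem 2.* Apply Lemma 1 with $\theta=\Delta-2w$. With probability at least $\kappa V(q)$, some last exit has $p-q<\Delta-w$. Given the trajectory, that state is flagged with probability at least $1-\beta$. On a trajectory with no critical time, each of the at most $K$ checks flags with probability at most $\beta$. This proves (2).

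The number of flagged trajectories is $\mathrm{Bin}(N,\nu)$. If $V(q)>\epsilon$ then $\nu\ge\nu_1$, and if $V_\Delta(q)\le\epsilon'$ then $\nu\le\nu_0$. The Chernoff lower-tail bound and Bernstein's upper-tail bound make the respective error probabilities at most
$$\exp\!\big(-N(\nu_1-\nu_0)^2/(8\nu_1)\big)\le\delta .$$

For (i), note that $\kappa\to\Delta/(a+\Delta)$ as $w\to0$. Choose $w$ with $\kappa\epsilon>\epsilon'$, and then $\beta$ small enough that $\nu_0<\nu_1$. Neither choice involves $H$.

For (ii), take $a=1$, $w=\Delta/4$, and $\beta=\epsilon\Delta/(16K)$. Then $\Delta/3\le\kappa\le\Delta/2$, so
$$\nu_0=3\epsilon\Delta/16,\qquad 5\epsilon\Delta/16\le\nu_1\le\epsilon\Delta/2.$$
Hence $N=O(\log(1/\delta)/(\epsilon\Delta))$. Each trajectory needs at most $\lceil4/\Delta\rceil$ checks of $O(\Delta^{-2}\log(2/(\epsilon\Delta)))$ rollouts each. If $q$ has one positive value, it needs at most one check. ∎

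### A.2 The Locator

*Proof of Lemma 2.* Take $a=1$ and $w=\theta=\Delta/8$, so that $K\le9/\Delta$. Choose a bin $S$ uniformly at random, and return $\infty$ if it is empty. Give each time in $S$ weight one. Perform $n=\lceil10\log_2(2H)\rceil$ rounds of the following steps.

1. Choose a weighted median $m\in S$. The times before $m$ carry at most half the total weight, and so do the times after $m$.
2. Run $\mathrm{Check}(x_m;\Delta/4,\Delta/2,1/10)$.
3. If it flags, halve the weights of all times $t\ge m$. Otherwise halve those of all times $t\le m$.

Finally, take the median $m$ of a uniformly random round and run a fresh $\mathrm{Check}(x_m;\Delta/2,\Delta,\beta)$. Return $m$ if it flags and $\infty$ otherwise. The cost is as claimed, and the final check gives (ii).

For (i), condition on $\mathcal F_\tau$ with $\tau<\infty$. With probability at least $(\Delta/9)^2$, the event of Lemma 1 holds and $S=S(\tau)$. Fix such a trajectory and bin. Call a round *good* if $m\le\tau$ and $p_m-q_m<\Delta/2$. Every round with $m=\tau$ is good. In a round that is not good, one of two cases holds.

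- If $m>\tau$, then $p_m-q_m<\Delta/4$, and the check flags with probability at least $9/10$.
- If $m<\tau$, then $p_m-q_m\ge\Delta/2$, and the check flags with probability at most $1/10$.

In both cases the weight of $\tau$ is halved with conditional probability at most $1/10$.

Let $G$ count the good rounds, and let $E$ count the other rounds in which the weight of $\tau$ is halved. Then $\mathbb EE\le n/10$. Every round multiplies the total weight by at most $3/4$, so
$$2^{-(G+E)}\le H(3/4)^n .$$
It follows that $G+E\ge n\log_2(4/3)-\log_2H\ge0.3n$, and hence $\mathbb EG\ge n/5$.

The selected round is therefore good with probability at least $1/5$. The final check then flags with probability at least $1/2$. Multiplying the three probabilities gives $\chi$. ∎

### A.3 The Sandwich

*Proof of Lemma 3.* Put $\Pi_t=\prod_{s\le t}(1+\lambda h_s)^{-1}$ and $\Pi_{-1}=1$. This process is adapted and nonincreasing, and $\Pi_{t-1}-\Pi_t=\lambda h_t\Pi_t$. Summing over $t$ and using Lemma 2(i),
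$$1\ge1-\Phi(\lambda)=\lambda\,\mathbb E[\Pi_T;T<\infty]\ge\lambda\,\mathbb E[\Pi_\tau;T\le\tau<\infty]\ge\lambda\chi\,\mathbb E[\Pi_\tau;\tau<\infty].$$
Consequently,
$$V(q)=\mathbb E[1-\Pi_\tau;\tau<\infty]+\mathbb E[\Pi_\tau;\tau<\infty]\le1-\Phi(\lambda)+\frac1{\chi\lambda}.$$

For the other direction, every trajectory satisfies
$$1-\Pi_{H-1}\le\mathbf 1\{\text{some time is critical}\}+\lambda\sum_{t<H}h_t\mathbf 1\{t\text{ is not critical}\}.$$
Whether $t$ is critical is $\mathcal F_t$-measurable. The sum therefore has expectation at most $\beta$, by Lemma 2(ii). ∎

### A.4 The Coefficients

*Proof of Lemma 4.* Fix $t_1\le\dots\le t_j$. We claim that the law of the $(j+1)$-th trajectory, restricted to the event $\{T_1=t_1,\dots,T_j=t_j\}$, has density $h_{t_1}\cdots h_{t_j}$ with respect to the ordinary trajectory law.

The case $j=0$ is immediate. By induction, the $j$-th trajectory has density $h_{t_1}\cdots h_{t_{j-1}}$, which is $\mathcal F_{t_j}$-measurable. Restricting to $T_j=t_j$ and integrating out the states after $t_j$ multiplies this density by $h_{t_j}$. The restart then appends a continuation with the ordinary conditional law. This proves the claim, and so
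$$s_j=\mathbb E\sum_{t_1\le\dots\le t_j}h_{t_1}\cdots h_{t_j}.$$

Now expand each factor $(1+zh_t)^{-1}$ as a geometric series. For $|z|<1$, the bound $s_j\le1$ justifies exchanging sum and expectation, which gives the stated series.

On $\operatorname{Re}z>-1/2$, each factor is analytic and $|1+zh_t|\ge1-h_t/2$. By dominated convergence $\Phi$ is analytic there, and
$$|\Phi(z)|\le\Phi(-1/2)=\sum_js_j2^{-j}\le2.\qquad∎$$

### A.5 The Estimator

*Proof of Theorem 3.* Set $\lambda=3/(\chi\zeta)$ and $\beta=\zeta/(3\lambda)$. By Lemma 3, it suffices to estimate $\Phi(\lambda)$ within $2\zeta/3$.

The map $y\mapsto y/(1-y)$ sends the unit disc into $\{\operatorname{Re}z>-1/2\}$. By Lemma 4 and Cauchy's estimate,
$$\Phi\Big(\frac y{1-y}\Big)=\sum_{n\ge0}b_ny^n\quad(|y|<1),\qquad|b_n|\le2 .$$
Comparing series near zero gives $b_0=1$ and
$$b_n=\sum_{j=1}^n(-1)^j\binom{n-1}{j-1}s_j\qquad(n\ge1).$$

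Take $y=\lambda/(1+\lambda)$ and $d=\lceil(1+\lambda)\log(6(1+\lambda)/\zeta)\rceil$. The terms with $n>d$ contribute at most
$$2(1+\lambda)e^{-d/(1+\lambda)}\le\zeta/3.$$

Run $O(4^d\zeta^{-2}\log(2d/\delta))$ independent copies of the experiment in Section 5.2, each for at most $d$ steps. By Hoeffding's inequality, with probability at least $1-\delta$ the empirical frequencies estimate all of $s_1,\dots,s_d$ within $2^{-d}\zeta/3$. Substituting them changes the truncated series by at most
$$\sum_{n=1}^d2^{n-1}\cdot2^{-d}\zeta/3\le\zeta/3.$$
Let $\widehat V$ be one minus the resulting value. Each copy costs $O(d\Delta^{-2}\log(2H/\beta))$ rollouts, which gives the stated total.

To obtain a verifier, take $\zeta=(\epsilon-\epsilon')/2$ and accept when $\widehat V\le(\epsilon+\epsilon')/2$. ∎

## B Proofs for Accurate Predictors

### B.1 Testing Many Drifts at Once

Consider a finite family of observable trajectory functions $D_I\in[-1,1]$, each with a fixed start time $s(I)$. Write
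$$e_I=\mathbb E[D_I\mid\mathcal F_{s(I)}],\qquad v_I=\mathbb E[D_I^2\mid\mathcal F_{s(I)}].$$
Keeping a trajectory up to $s(I)$ and restarting there produces a conditionally independent *copy* of $D_I$, at the cost of one rollout.

**Lemma 5 (Drift test).** *Let $r\in(0,1/4)$, $\alpha\in(0,1)$, and $\Lambda\ge1$. There is a test of cost $\frac{\Lambda}{\alpha r^2}\operatorname{polylog}\frac{\Lambda}{\alpha r}$ that*

*(i) accepts with probability at least $4/5$ if $\max_Ie_I\le r$ almost surely and $\mathbb E\sum_ID_I^2\le\Lambda$;*

*(ii) rejects with probability at least $4/5$ if $\Pr\{\max_Ie_I>4r\}>\alpha$.*

*Proof.* The *scales* are the powers of two in $(r/8,1]$, and $\ell$ is their number. A value $D$ has scale $u$ if $u\le|D|<2u$. A value with no scale has $|D|<r/4$. Let $\omega_{I,u}$ be the probability, given $\mathcal F_{s(I)}$, that $D_I$ has scale $u$. Then $\omega_{I,u}\le v_I/u^2$.

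Consider all pairs $(u,W)$ in which $u$ is a scale, $W\in\{1,2,4,\dots\}$, and $W\le32\ell u/r$. There are $O(\ell^2)$ of them. Set
$$n=\lceil16/\alpha\rceil,\qquad A=\sum_{(u,W)}\frac{nW\Lambda}{u^2},\qquad M=\lceil2r^{-2}\log(10A)\rceil .$$
For each pair, put $m=\lceil256\ell^2u^2/(Wr^2)\rceil$ and draw $nW$ trajectories from $\mu$. Treat every index $I$ on every trajectory as follows.

1. *Select* $I$ if $D_I$ has scale $u$, and otherwise drop it.
2. *Thin.* Draw $W-1$ copies, and drop $I$ if any has scale $u$.
3. *Confirm.* Draw new copies and inspect their running mean $\bar D_k$ at $k=m,2m,4m,\dots$, up to the first such $k\ge M$. Drop $I$ as soon as $\bar D_k\le2r$.

Reject if some index is never dropped, or if the budget fixed below runs out. Otherwise accept.

**Proof of (i).** For one pair, the expected number of selected indices is at most $nW\Lambda/u^2$. Each uses at most $W+m$ copies up to its first inspection. The bound on $W$ gives $W(W+m)/u^2=O(\ell^2/r^2)$. These copies and the $nW$ initial trajectories therefore cost $O(n\Lambda\ell^2/r^2)$ in expectation.

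After the inspection at $k$, another $k$ copies are drawn only if $\bar D_k>2r$. By Chebyshev's inequality this has conditional probability at most $v_I/(kr^2)$. So each of the $O(\log M)$ inspections adds at most $v_I/r^2$ expected copies for an index that reaches step 3.

An index reaches step 3 with conditional probability $\omega(1-\omega)^{W-1}\le1/W$, where $\omega=\omega_{I,u}$. Summing over the indices and the $nW$ trajectories gives an additional expected cost of $O(n\Lambda r^{-2}\log M)$.

Set the budget to ten times the sum of these bounds over all pairs. By Markov's inequality it runs out with probability at most $1/10$.

The expected total number of selected indices is at most $A$. By Hoeffding's inequality, each survives its last inspection with probability at most $e^{-Mr^2/2}\le1/(10A)$. This contributes another $1/10$.

**Proof of (ii).** The budget can only cause rejection, so we ignore it. Order the indices by start time, with ties in a fixed order. On a trajectory with $\max_Ie_I>4r$, let $I$ be the first index with $e_I>4r$. This choice is determined at time $s(I)$, and we condition on the history up to that time.

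Call a scale *heavy* if $u\,\omega_{I,u}\ge r/(32\ell)$. The other scales contribute at most $r/16$ to $\mathbb E|D_I|$, and values with no scale contribute at most $r/4$. So a heavy scale exists.

Choose the heavy $u$ that maximizes $u^2\omega_{I,u}$, and the power of two with $W\le1/\omega_{I,u}<2W$. The test uses this pair, and its $m$ is at least $256\ell^2u^2\omega_{I,u}/r^2$.

Split each copy according to its scale. We bound the non-heavy scales by their first moments and all other parts by their second moments. This gives
$$\mathbb E|\bar D_m-e_I|\le\frac r4+\frac r8+2\ell\sqrt{\frac{u^2\omega_{I,u}}m}\le\frac r2 .$$
Sample means form a reverse martingale, so Doob's maximal inequality yields
$$\Pr\Big\{\sup_{k\ge m}|\bar D_k-e_I|\ge2r\Big\}\le\frac14 .$$
Thus $I$ survives step 3 with probability at least $3/4$. It survives steps 1 and 2 with probability
$$\omega_{I,u}(1-\omega_{I,u})^{W-1}\ge\frac1{2W}\Big(1-\frac1W\Big)^{W-1}\ge\frac1{6W}.$$

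Let $\alpha_{u,W}$ be the probability that a trajectory has such an index and is assigned the pair $(u,W)$. These numbers sum to more than $\alpha$. Each trajectory drawn for $(u,W)$ independently causes rejection with probability at least $\alpha_{u,W}/(8W)$. The test therefore accepts with probability at most $\exp(-n\alpha/8)<1/5$. ∎

### B.2 From Drifts to the Certificate

*Proof of Theorem 4.* Set $\widehat p_H=Y$, and repeat the final state so that the horizon becomes $H=2^J$. Define $g_0=\widehat p_0$. For $t\ge1$, *update* to $g_t=\widehat p_t$ if $|\widehat p_t-g_{t-1}|>4\eta$ or $t=H$. Otherwise keep $g_t=g_{t-1}$. The process $g$ is adapted and observable, with $|g_t-\widehat p_t|\le4\eta$ and $g_H=Y$.

For each dyadic interval $I=[s,t]=[k2^j,(k+1)2^j]\subseteq[0,H]$, where $0\le j\le J$, put $D_I=g_s-g_t$ and $s(I)=s$. Apply Lemma 5 with
$$\Lambda=14(J+1),\qquad r_i=10\eta\,2^i,\qquad\alpha_i=\frac{\epsilon\,4^{-i}}{160},$$
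for every $i\ge0$ with $r_i<1/4$. Use majority votes to make the error probabilities sum to at most $\delta$, and accept if all the tests accept. Each test has $\Lambda/(\alpha_ir_i^2)=O(J^3/(\epsilon\Delta^2))$, which gives the stated cost.

**Completeness.** Accuracy gives $|g_t-p_t|\le5\eta$, and so $e_I\le10\eta\le r_i$.

Except at the forced final update, each update comes after $p$ has moved by more than $2\eta$ since the previous update or time zero. Update times are stopping times, so the corresponding increments of $p$ are orthogonal. Their squares have total expectation at most $\operatorname{Var}Y\le1/4$. The expected number of updates is therefore at most $1+1/(16\eta^2)$.

We have $D_I=0$ unless an update occurs in $(s,t]$, and in that case $D_I^2\le2(p_s-p_t)^2+200\eta^2$. Over the intervals of any one length,
$$\mathbb E\sum_ID_I^2\le\frac12+200\eta^2\Big(1+\frac1{16\eta^2}\Big)\le14 .$$
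There are $J+1$ lengths, so Lemma 5(i) applies to every test.

**Soundness.** Let $Z=\max_I(e_I)_+\le1$. Suppose that $\Pr\{Z>4r_i\}\le\alpha_i$ for every tested $i$. Then
$$\mathbb E[Z;Z>40\eta]\le\sum_i8r_i\alpha_i\le\epsilon\eta .$$
Apply Ville's inequality to the martingale $\mathbb E[Z\mathbf 1\{Z>40\eta\}\mid\mathcal F_t]$. With probability at least $1-\epsilon$, we obtain $\mathbb E[Z\mid\mathcal F_t]\le41\eta$ for all $t$.

Every interval $[t,H]$ with $t<H$ splits into at most $J$ dyadic intervals. Telescoping over them,
$$g_t-p_t=\mathbb E[g_t-g_H\mid\mathcal F_t]=\sum_I\mathbb E[e_I\mid\mathcal F_t]\le J\,\mathbb E[Z\mid\mathcal F_t].$$
With probability at least $1-\epsilon$, it follows that $\widehat p_t-p_t\le4\eta+41J\eta\le\Delta$ for all $t$. Thus $V(q)\le\epsilon$.

So if $V(q)>\epsilon$, the hypothesis of Lemma 5(ii) holds for some $i$, and that test rejects. ∎

### B.3 Rare Inaccuracy

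Let $B$ be the cost of the test. Suppose that accuracy fails on an event $\mathcal E$ of probability at most $(\delta/B)^2$. Clipping $\widehat p$ to $[p-\eta,p+\eta]$ gives an accurate predictor. The test behaves identically on the two predictors until it observes an inaccurate state.

By Ville's inequality and a union bound, with probability at least $1-\delta$ every trajectory drawn from $\mu$ has $\Pr(\mathcal E\mid\mathcal F_t)<\delta/B$ for all $t$. All restarts begin on these trajectories, and a restart from such a state meets an inaccuracy with probability at most $\delta/B$. The test therefore accepts with probability at least $1-3\delta$.

## C Proofs of the Lower Bounds

### C.1 Hiding the State

We describe finite *hidden chains* on a common state set. The verifier sees only times, candidate values, and outcomes, including the time of a failure. It may restart from any position of an earlier rollout.

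Lower bounds in this model transfer to Assumption 1. Replace each hidden state by $Q$ copies, and let each initial draw or transition choose a copy uniformly. Name all the copies by a uniformly random permutation. This preserves $p$, $V$, and $V_\Delta$.

During $B$ rollouts, the process can be coupled to one that always chooses an unused copy, except with probability $O(B^2H^2/Q)$. In that process each new name is uniform among the unused names, whatever the hidden state. The verifier could generate such names itself.

A verifier that is correct for every permutation thus gives a verifier for the hidden chains with error $\delta+O(B^2H^2/Q)$. Our bounds are continuous in $\delta$, so we may let $Q\to\infty$.

### C.2 One Hidden Step

*Proof of Theorem 5.* Put $b=a+\Delta$. The hypotheses state that $\epsilon(1-a/b)<\epsilon'$ and $\epsilon a+1-\epsilon>b$. By continuity, choose $a'\in(0,a)$ and $\alpha\in(\epsilon,1)$ with
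$$\alpha(1-a'/b)\le\epsilon',\qquad\bar p:=\alpha a'+1-\alpha\ge b .$$
Let $U$ take the values $1$, $b$, and $0$ with probabilities $1-\alpha$, $\alpha a'/b$, and $\alpha(1-a'/b)$. Its mean is $\bar p$.

For each $t^*\in\{1,\dots,H-2\}$ we define two chains whose hidden state is $(t,p_t)$. In both, $p_t=\bar p$ for $t<t^*$, $p_t=U$ for $t^*<t<H$, and $Y\sim\mathrm{Bernoulli}(U)$.

- In the first chain, $p_{t^*}=\bar p$. Then $V_\Delta=\Pr\{U=0\}\le\epsilon'$.
- In the second, $p_{t^*}=a'$ with probability $\alpha$, and $p_{t^*}=1$ otherwise. From $a'$ the chain moves to $b$ with probability $a'/b$ and otherwise to $0$. From $1$ it stays at $1$. Then $V=\alpha>\epsilon$.

Choose $t^*$ uniformly, and consider a verifier of cost $B$. Draw its coins in advance. For each rollout, also draw a copy of $U$ and a uniform variable that decides $Y$. A rollout starting before $t^*$ uses its own copy of $U$. One starting after $t^*$ inherits the value at its starting position.

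Under this coupling, the two chains give identical observations until a restart occurs exactly at $t^*$. Before that, the observations depend on $t^*$ only through whether each starting time is below or above it.

With the other randomness fixed, the run is therefore a binary decision tree with fewer than $2^B$ query nodes, each naming one starting time. It hits $t^*$ with probability at most $2^B/(H-2)$. The two acceptance probabilities differ by at least $1-2\delta\ge1/3$, so $2^B\ge(H-2)/3$. ∎

### C.3 Many Hidden Stages

*Proof of Theorem 6.* Put $\gamma=2\Delta$, $\xi=8\Delta$, and $n=\lfloor1/(2\xi)\rfloor\ge1/(32\Delta)$.

**The chains.** Each fresh start receives a hidden type $\vartheta\in\{0,\dots,n\}$ and enters stage 1. Define
$$f_j=\tfrac12+\gamma\mathbf 1\{j=\vartheta\},\qquad j=1,\dots,n .$$
Stage $j$ ends at each step with probability $\rho_j=R^{\,j-n-1}$, where $R\ge2$ will be large. At the end of a stage $j<n$, the chain

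- fails with probability $\xi f_j$;
- enters stage $j+1$ with probability $(1-\xi)f_j/f_{j+1}$;
- otherwise enters a hidden *safe* state, which succeeds at time $H$.

The first two probabilities sum to at most $f_j(2-\xi)\le(1+2\gamma)(1-2\gamma)\le1$. At the end of stage $n$, the chain fails with probability $f_n$ and otherwise becomes safe. A chain still in stage $j$ at time $H-1$ instead fails with probability $f_j$ and otherwise succeeds.

By backward induction, the failure probability in stage $j$ is $f_j$. The candidate equals $1/2-\Delta$ until failure and zero afterwards.

In the null chain, $\vartheta=0$ always, so $V_\Delta=0$. In the alternative, $\vartheta$ is uniform on $\{1,\dots,n\}$ with probability $4\epsilon$ and is zero otherwise. The candidate is too high in stage $\vartheta\ge1$. Without the horizon, that stage is reached with probability
$$(1-\xi)^{\vartheta-1}f_1/f_\vartheta\ge4/9.$$
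Hence $V>\epsilon$ for large $H$.

**Removing the horizon.** Draw geometric durations $G_{ij}$ with parameters $\rho_j$ in advance, for rollouts $i\le B$ and stages $j\le n$. Memorylessness makes this valid for restarts within a stage. No rollout is in a stage after time $\sum_{i,j}G_{ij}$.

For fixed $R$, the horizon therefore interrupts a stage with probability tending to zero as $H\to\infty$. We may analyze uninterrupted stages, letting the verifier reject if a failure occurs after time $H$.

**Successful rollouts conceal their later stages.** Define an *ideal* experiment in which a successful rollout becomes safe as soon as its starting stage ends. Suppose that rollout $i$ starts in stage $j$, leaves it at time $t_i$, and succeeds. Put $G'=\sum_{k>j}G_{ik}$. The real and ideal experiments agree until the verifier restarts from such a rollout at a time in $[t_i,t_i+G')$.

In the ideal experiment, condition on the earlier rollouts, which determine $j$, and then on all randomness other than $G_{ij}$. The visible record of a successful rollout does not depend on $t_i$. The rest of the run depends on $t_i$ only through comparisons with restart times on rollout $i$.

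Thus fewer than $2^B$ such restart times are possible. Each lies in $[t_i,t_i+G')$ with probability at most $\rho_jG'$. Moreover,
$$\rho_j\,\mathbb EG'=\sum_{k>j}R^{\,j-k}\le2/R .$$
Summing over $i$, the two experiments differ with probability at most $2B2^B/R$.

**Information in the ideal experiment.** Reveal the stage of every position to the verifier. A rollout from stage $j$ fails with probability $f_j$. Given failure, it fails at the end of stage $k$ with probability $\xi(1-\xi)^{k-j}$ for $j\le k<n$, and $(1-\xi)^{n-j}$ for $k=n$. Given success, it reveals only the duration of stage $j$. None of these conditional laws, nor the durations, depends on the type.

So the only information about the type is one $\mathrm{Bernoulli}(f_j)$ draw. Rollouts from safe or failed states carry none.

Let $N_{ij}$ count the rollouts that begin in stage $j$ and descend from the $i$-th fresh start, including that start itself. Set $N_{i0}=0$. For fixed types $(\vartheta_i)$, the chain rule for Kullback–Leibler divergence gives
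$$\mathrm{KL}(P_{\rm null}\,\|\,P_{(\vartheta_i)})=\mathrm{kl}\big(\tfrac12,\tfrac12+\gamma\big)\sum_i\mathbb E_{\rm null}N_{i\vartheta_i}.$$
Here $\mathrm{kl}$ is the Bernoulli divergence, and $\mathrm{kl}(\tfrac12,\tfrac12+\gamma)\le4\gamma^2=16\Delta^2$.

Each nonzero type has probability $4\epsilon/n$, and $\sum_{i,j}N_{ij}\le B$. By convexity of the divergence,
$$\mathrm{KL}(P_{\rm null}\,\|\,P_{\rm alt})\le\frac{64\,\epsilon\Delta^2B}{n}.$$
Apply data processing to the verifier's decision. Letting $H\to\infty$ and then $R\to\infty$ removes the coupling errors and yields
$$B\ge\frac{n\,\mathrm{kl}(1-\delta,\delta)}{64\,\epsilon\Delta^2}.$$
Since $n\ge1/(32\Delta)$ and $\mathrm{kl}(1-\delta,\delta)=\Omega(\log(1/\delta))$, this proves (i).

For (ii), take $H=1$ and $n=1$. The null has $p_0\equiv1/2$, and the alternative has $V=4\epsilon$. Each rollout is already a single Bernoulli draw, so the same divergence bound applies directly. ∎
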